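# LINEAR NETWORK MODELS OF NONSEPARABLE CONVEX FUNCTIONS ON TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable convex cost can be approximated to any accuracy by parallel arcs with linear costs. We ask which nonseparable convex functions of $r$ flows can be approximated to any accuracy by the optimal cost of a single-commodity linear network with $r+1$ terminals and any number of inner nodes. A known necessary condition, the differential form of M-convexity, is that the inverse Hessian be the conductance matrix of a resistor network. We prove local converses.

Let a $C^2$ function have a positive definite Hessian at a point. If all conductances there are positive, the function is a uniform limit of linear network costs on a fixed rectangular trust region about that point. If one is negative, the best network error on a region of small radius $\alpha$ has order $\alpha^2$. For a $C^\infty$ function with positive definite Hessian, the conductances are everywhere nonnegative if and only if such local models exist on a dense open set. Moreover, any function with an $L$-Lipschitz gradient has network models on every box once a separable quadratic in the terminal flows is added with scale factor at least $864r^{9/2}L$.

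The proofs rest on an exact dual test and a stability estimate for order-preserving maps. They establish existence, and give no upper bound on network size. They also show that large networks are unavoidable: some linear networks cannot be imitated to inverse polynomial accuracy without a number of arcs exponential in $r$.

## 1. Introduction

Linear network codes can be applied to a nonlinear convex flow problem once its objective has been replaced by a piecewise-linear model that keeps the network structure. For a separable objective, the only loss is an interpolation error, which vanishes as the mesh is refined. For nonseparable objectives, [Chen and Meyer 86] use a scaled separable model on a rectangular trust region. Such a model omits the mixed second derivatives. Its error on a region of radius $\alpha$ is therefore generally of order $\alpha^2$, however fine the mesh.

A network model need not be separable, however. Suppose that an objective term $\phi$ depends on the flows in $r$ arcs entering a node. Any linear network may be inserted between those arcs and the node, and the subproblem remains a linear network problem. This paper asks how much can be achieved in this way.

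For smooth $\phi$ with positive definite Hessian, the answer is a dichotomy governed by finitely many signs, computed from the inverse Hessian at the center of the region. If one sign is negative, no network improves on the order of accuracy of linearization. If all are positive, the error can be made arbitrarily small *without shrinking the region* (Theorem 5.4). Thus higher-order interactions among the variables cause no further local obstruction, although an arc joins only two nodes. Two continuous derivatives suffice. Vanishing signs are treated for $C^\infty$ functions in Theorem 5.5, and a global form involving a scale factor is given in Corollary 5.3.

We do not construct the networks. We first describe all inequalities obeyed by the conjugates of network costs. We then show that, in each of them, the slack of one fixed quadratic dominates the contribution of any function with a Lipschitz gradient, up to a factor polynomial in $r$. This polynomial factor also yields an exponential lower bound for the approximate compression of networks (Theorem 5.7).

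## 2. A Network Approximation Problem

A *linear network* is a finite directed graph with distinguished *terminals* $0,1,\dots,r$. Each arc $e$ has a real cost $c_e$ and finite real bounds $l_e\le y_e\le u_e$ on its flow. Parallel arcs and loops are allowed, so a loop with fixed flow can supply any constant cost.

For $x\in R^r$, the *network cost* $V(x)$ is the least cost of a flow with net outflow $x_i$ at terminal $i\ge1$, net outflow $x_0:=-\sum_{i\ge1}x_i$ at terminal $0$, and conservation elsewhere. It is $+\infty$ if there is no such flow. A function $\phi$ is *representable* on a compact box $B$ if, for every $\epsilon>0$, some linear network satisfies $|V-\phi|\le\epsilon$ on $B$.

The following notation is used throughout:

$v:=(v_1,\dots,v_r)$, with $v_0:=0$ (terminal potentials);

$\phi^*(v):=\sup_x\{v\cdot x-\phi(x)\}$ (conjugate function);

$S(x):=\frac12\sum_{i=0}^r x_i^2$ (separable quadratic in the terminal flows);

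$Q(v):=\frac12\sum_{0\le i<j\le r}(v_i-v_j)^2$ (quadratic of the complete graph);

$\kappa_r:=216\,r^{7/2}$ (stability constant).

Lipschitz constants and matrix norms refer to the Euclidean norm $|\cdot|$.

Every symmetric $r\times r$ matrix $G$ satisfies

$$v^TGv=\sum_{0\le i<j\le r}w_{ij}(v_i-v_j)^2,\qquad w_{ij}:=-G_{ij}\ \ (i\ge1),\qquad w_{0j}:=\sum_{i=1}^rG_{ij}.$$

The numbers $w_{ij}$ are the *conductances* of $G$. The conductances of $\phi$ at $x$ are those of $\nabla^2\phi(x)^{-1}$. For instance, $S(x)+x_1x_2x_3$ with $r=3$ has all conductances equal to $1/4$ at the origin, while $x_1^2-x_1x_2+x_2^2$ has $w_{12}=-1/3$.

Necessary conditions for representability are well understood. Network costs have substitution properties [Gale and Politof 81]. They are M-convex, and their conjugates are L-convex [Murota 03]. For a positive definite quadratic, this amounts to nonnegative conductances [Murota and Shioura 04], and a network of resistors then provides a converse.

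Beyond quadratics, the closest work concerns discrete functions. Submodular functions of three Boolean variables can be expressed by cuts with auxiliary nodes [Billionnet and Minoux 85], but some functions of four variables cannot [Živný, et al, 09]. Similarly, assignment networks do not generate all gross substitutes valuations [Ostrovsky and Paes Leme 15]. Universal approximation results for nonlinear resistive circuits [van Waarde, et al, 26] concern input-output maps rather than optimal costs. We know of no earlier local converse for general smooth nonseparable functions.

The size of equivalent networks has been studied mainly for cuts. Exact preservation of terminal cuts can require exponentially many edges [Krauthgamer and Rika 13], [Khan and Raghavendra 14]. With integer capacities, a size polynomial in the total capacity at the terminals suffices [Kratsch and Wahlström 20]. Our lower bound concerns costs, and it holds even when an inverse polynomial error is permitted.

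## 3. A Dual Test

It is easier to work with potentials than with flows. Consider a finite graph containing the terminals, with a convex piecewise-linear function $p_e:R\to R$ on each arc. (Piecewise-linear functions always have finitely many pieces.) If

$$\chi(v):=\inf\Big\{\sum_{e=(j,k)}p_e(\pi_j-\pi_k)\ \Big|\ \pi_i=v_i,\ i=0,\dots,r\Big\}\tag{3.1}$$

is finite, we call $\chi$ an *energy*. The infimum is then attained, since it is a linear program.

Let $\mathcal N$ be the set of limits of energies under uniform convergence on bounded sets. Joining two graphs at their terminals adds their energies, so the energies and $\mathcal N$ are convex cones. The cone $\mathcal N$ contains all affine functions and all the functions $(v_i-v_j)^2$.

**Lemma 3.1** The energies are exactly the conjugates of those network costs that are not identically $+\infty$.

*Proof:* In the linear program defining $V^*(v)$, dualize conservation at the inner nodes. This gives (3.1) with $p_e(t)=\max\{l_e(t-c_e),u_e(t-c_e)\}$.

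Conversely, every convex piecewise-linear function is a constant plus a finite sum of functions of this form. It is therefore produced by parallel arcs and a loop. Finiteness of (3.1) implies feasibility of the corresponding flow problem for some $x$. □

A network cost can be restricted to a box $B$ by joining a new terminal $i$ to each old terminal $i\ge1$ with a suitably bounded arc of cost zero. The resulting cost $V_B$ equals $V$ on $B$ and $+\infty$ elsewhere.

**Lemma 3.2** Let $\phi$ be convex, with $\phi$ and $\phi^*$ finite on $R^r$. Then $\phi$ is representable on every box if and only if $\phi^*\in\mathcal N$.

*Proof:* Each of $\phi,\phi^*$ grows superlinearly because the other is finite.

Suppose $\phi^*\in\mathcal N$, and fix $B$. Choose $\rho$ such that $v\cdot x-\phi^*(v)\le-\phi^*(0)-3$ whenever $|v|=\rho$ and $x\in B$. Let the energy $V^*$ be within $\epsilon\le1$ of $\phi^*$ on the ball $|v|\le\rho$. The concave functions $v\cdot x-\phi^*(v)$ and $v\cdot x-V^*(v)$ are both smaller on the sphere than at its center, so both attain their maxima in the ball. These maxima are $\phi(x)$ and $V(x)$. Hence $|V-\phi|\le\epsilon$ on $B$.

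For the converse, take a bounded set of vectors $v$ and a box $B$ containing all the corresponding maximizers of $v\cdot x-\phi(x)$. If $|V-\phi|\le\epsilon$ on $B$, then $|V_B^*-\phi^*|\le\epsilon$ on that set. □

We next describe $\mathcal N$ by inequalities. Let $(\Omega,\mu)$ and $(\Omega',\nu)$ be finite probability spaces with positive weights, and write $\mathbb E$ for expectation on either. A map $T:R^\Omega\to R^{\Omega'}$ is a *mixing map* if

(i) $a\le b$ implies $Ta\le Tb$;

(ii) $T(a+t)=Ta+t$ for constants $t$, and $T0=0$;

(iii) $\mathbb E\,Ta=\mathbb E\,a$.

**Example 1:** The linear mixing maps are the matrices $P\ge0$ with $P\mathbf 1=\mathbf 1$ and $\nu P=\mu$. We call them *transition matrices*. Any average of transition matrices is a transition matrix.

**Example 2:** On two equally likely points, $T(a_1,a_2)=(\max\{a_1,a_2\},\min\{a_1,a_2\})$ is a nonlinear mixing map.

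The contraction property in the next lemma is classical [Crandall and Tartar 80], [Bénilan and Crandall 91].

**Lemma 3.3** Every mixing map is a uniform limit of $C^\infty$ mixing maps, whose Jacobians are transition matrices. Moreover, for every convex $p:R\to R$,

$$\mathbb E\,p(Ta-Tb)\le\mathbb E\,p(a-b).\tag{3.2}$$

*Proof:* By (i) and (ii), $T$ is nonexpansive in the maximum norm. Let $m$ be a smooth compactly supported probability density on $R^\Omega$. The maps

$$a\mapsto\int\big(T(a+\eta z)-T(\eta z)\big)\,m(z)\,dz$$

are smooth, satisfy (i)–(iii), and tend uniformly to $T$ as $\eta\to0$.

For smooth $T$, differentiation of (i)–(iii) shows that the Jacobian $T'(a)$ is a transition matrix. Thus $Ta-Tb=P(a-b)$, where $P$ is the average of $T'$ on the segment from $b$ to $a$. Jensen's inequality gives (3.2), and the general case follows by taking limits. □

For $X=(X_1,\dots,X_r)$ with $X_i\in R^\Omega$, write $TX:=(TX_1,\dots,TX_r)$. The following test is a continuous counterpart of the expressibility theorem of [Cohen, et al, 06], whose use of Farkas' lemma we follow.

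**Theorem 3.4** A continuous function $\psi:R^r\to R$ belongs to $\mathcal N$ if and only if

$$\mathbb E\,\psi(TX)\le\mathbb E\,\psi(X)\tag{3.3}$$

for all mixing maps $T$ and all $X$.

*Proof:* Let $\chi$ be an energy. For each $s\in\Omega$, choose optimal potentials $\pi_j(s)$ for the terminal values $X(s)$. The potentials $T\pi_j$ have terminal values $TX$. Applying (3.2) on each arc proves (3.3) for $\chi$, and hence for all of $\mathcal N$.

Now suppose $\psi\notin\mathcal N$. Convergence of finite convex functions on a dense set implies uniform convergence on bounded sets [Rockafellar 70, Theorem 10.8]. There must therefore be a finite set on which $\psi$ is not a limit of energies.

Separate the restriction of $\psi$ from the closed cone generated by the restrictions of energies. The separating functional annihilates constants. After normalization, it is a difference $\mu-\nu$ of probability measures with finite supports $\Omega,\Omega'\subset R^r$. Let $X_i$ and $Y_i$ be the coordinate functions on these supports, and put $X_0=0$, $Y_0=0$. Then

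$$\mathbb E\,\chi(Y)\le\mathbb E\,\chi(X)\ \text{ for every energy }\chi,\qquad\mathbb E\,\psi(Y)>\mathbb E\,\psi(X).\tag{3.4}$$

It remains to find a mixing map with $TX=Y$.

Take any list $a_0,\dots,a_n\in R^\Omega$ that begins with $X_0,\dots,X_r$. Seek $b_0,\dots,b_n\in R^{\Omega'}$, beginning with $Y_0,\dots,Y_r$, that satisfy finitely many prescribed inequalities

$$\mathbb E\,p_e(b_j-b_k)\le\mathbb E\,p_e(a_j-a_k),\qquad e=(j,k),$$

where each $p_e$ is convex and piecewise-linear. If there is no solution, Farkas' lemma gives $\lambda_e\ge0$ such that

$$\inf_b\sum_e\lambda_e\,\mathbb E\,p_e(b_j-b_k)>\sum_e\lambda_e\,\mathbb E\,p_e(a_j-a_k).$$

Define $\chi$ by (3.1) with arc functions $\lambda_ep_e$. The left side equals $\mathbb E\,\chi(Y)$, since the minimization separates over $\Omega'$. In particular, $\chi$ is finite on $\Omega'$, and hence everywhere because the $p_e$ are Lipschitz. The right side is at least $\mathbb E\,\chi(X)$. This contradicts (3.4), so every such finite system is solvable.

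Apply the finite intersection property in the compact product

$$\prod_{a\in R^\Omega}\{\,b\in R^{\Omega'}\mid\mathbb E|b|\le\mathbb E|a|\,\}.$$

It gives a map $T$ with $TX_i=Y_i$ for $i=0,\dots,r$ that satisfies (3.2) for all convex piecewise-linear $p$. The choices $p(u)=\max\{u,0\}$, $p(u)=|u-t|$, and $p(u)=\pm u$ yield (i), (ii), and (iii). □

## 4. A Stability Estimate

The aim of this section is to show that a mixing map that nearly preserves $\mathbb E\,Q$ nearly preserves the expectation of every function with a Lipschitz gradient. To be of use in (3.3), the bound must be linear in the loss of $\mathbb E\,Q$. A square-root bound would not suffice.

Fix a smooth mixing map $T$ and a vector $X$. Put $Y:=TX$, $X_0:=0$ and $Y_0:=0$. In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$ or $L^2(\nu)$. We need three groups of definitions.

(1) losses:

$\Delta_i(a):=\|a-X_i\|^2-\|Ta-Y_i\|^2$ for $i=0,\dots,r$ (nonnegative by (3.2));

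$\delta:=\mathbb E\,Q(X)-\mathbb E\,Q(Y)=\frac12\sum_{i<j}\Delta_i(X_j)$;

$D:=9\delta/(8r)$.

(2) couplings:

$\mathbb E_P$ : expectation on $\Omega\times\Omega'$ with weights $\nu(s')P(s',s)$, for a transition matrix $P$ (the marginals are $\mu$ and $\nu$);

$C(P):=\mathbb E_P|X-Y|^2$ (a linear function of $P$).

(3) convex combinations:

$\Theta_0:=[\frac1{4r},\frac3{4r}]^r$;

$\theta_0:=1-\sum_{i\ge1}\theta_i$, which lies in $[\frac14,\frac34]$ for $\theta\in\Theta_0$;

$z_\theta:=T(\theta\cdot X)-\theta\cdot Y$ (departure of $T$ from linearity).

For $a\in R^\Omega$ and $b\in R^{\Omega'}$ we have $\mathbb E_P[ab]=\langle Pa,b\rangle$, and therefore

$$\mathbb E_P(a-b)^2=\|a\|^2-\|Pa\|^2+\|Pa-b\|^2.\tag{4.1}$$

In the next three lemmas, $F:R^r\to R$ is any 1-Lipschitz function, and

$$a(\theta,t):=\theta\cdot X+tF(X),\qquad c(\theta,t):=C\big(T'(a(\theta,t))\big)\ge0.$$

The first lemma bounds the losses in terms of $c$.

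**Lemma 4.1** For $\theta\in\Theta_0$ and every real $t$,

$$\sum_{i=0}^r\theta_i\Delta_i(a(\theta,t))+2t\langle F(Y),z_\theta\rangle\le D+t\int_0^tc(\theta,s)\,ds.$$

*Proof:* Write $a=a(\theta,t)$. The variance identity, applied in both spaces, gives

$$\sum_{i=0}^r\theta_i\Delta_i(a)=\|a-\theta\cdot X\|^2-\|Ta-\theta\cdot Y\|^2+\sum_{i<j}\theta_i\theta_j\Delta_i(X_j).$$

The last sum is at most $D$, because $\theta_i\theta_j\le9/(16r)$ for $i<j$. This settles the case $t=0$.

For $t\ne0$, put $P:=t^{-1}\int_0^tT'(a(\theta,s))\,ds$ and $b:=PF(X)-F(Y)$. Then $Ta-\theta\cdot Y=z_\theta+tPF(X)$, so the difference of squared norms above equals

$$t^2\big(\|F(X)\|^2-\|PF(X)\|^2\big)-2t\langle F(Y),z_\theta\rangle-2t\langle b,z_\theta\rangle-\|z_\theta\|^2.$$

The last two terms together are at most $t^2\|b\|^2$. By (4.1), the expression is thus at most

$$t^2\,\mathbb E_P\big(F(X)-F(Y)\big)^2-2t\langle F(Y),z_\theta\rangle.$$

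Since $F$ is 1-Lipschitz, the first term is at most $t^2C(P)=t\int_0^tc(\theta,s)\,ds$. □

In the opposite direction, $c$ is bounded by derivatives of the losses. Define a vector field $J$ by

$$J_i(\theta,t):=\Delta_0(a(\theta,t))-\Delta_i(a(\theta,t)),\qquad i=1,\dots,r.$$

**Lemma 4.2** For $\theta\in\Theta_0$,

$$c\le\operatorname{div}_\theta J\qquad\text{and}\qquad\sum_{i=1}^r|J_i|\le4r\sum_{i=0}^r\theta_i\Delta_i(a(\theta,t)).$$

*Proof:* Expanding the squares gives $J_i=2\langle a,X_i\rangle-2\langle Ta,Y_i\rangle-\Delta_0(X_i)$. With $P=T'(a)$, it follows that

$$\frac{\partial J_i}{\partial\theta_i}=2\|X_i\|^2-2\langle PX_i,Y_i\rangle=\mathbb E_P(X_i-Y_i)^2+\Delta_0(X_i).$$

Summing over $i$ proves the first inequality. The second follows from $|J_i|\le\Delta_0(a)+\Delta_i(a)$, together with $\theta_0\ge\frac14$ and $\theta_i\ge\frac1{4r}$. □

These two bounds cannot simply be substituted into one another, because the second involves a derivative. We combine them on a shrinking cube, as in the domain-of-dependence estimate for a conservation law.

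Put $\tau:=\frac14r^{-3/2}$. For $0\le t\le\tau$, let $\Theta_t$ be the cube concentric with $\Theta_0$ that has half-width $\frac1{4r}-2rt^2$. The half-width of $\Theta_\tau$ is $\frac1{4r}(1-\frac1{2r})\ge\frac1{8r}$. Writing $|\cdot|$ also for volume and surface area, we have

$$|\Theta_\tau|\ge\tfrac12|\Theta_0|,\qquad|\partial\Theta_t|\le4r^2|\Theta_0|.\tag{4.2}$$

**Lemma 4.3**

$$\frac1{|\Theta_\tau|}\int_{\Theta_\tau}|\langle F(Y),z_\theta\rangle|\,d\theta\le10\,r^{3/2}D.$$

*Proof:* Let $K(\theta,t):=\int_{-t}^tc(\theta,s)\,ds$. Add the inequalities of Lemma 4.1 for $t$ and $-t$. The inner products cancel, so Lemma 4.2 gives

$$\sum_{i=1}^r|J_i(\theta,t)+J_i(\theta,-t)|\le8rD+4rt\,K(\theta,t).$$

The faces of $\Theta_t$ move inward with speed $4rt$. By Lemma 4.2 and the divergence theorem,

$$\begin{aligned}\frac d{dt}\int_{\Theta_t}K&=\int_{\Theta_t}\big(c(\theta,t)+c(\theta,-t)\big)\,d\theta-4rt\int_{\partial\Theta_t}K\\&\le\int_{\partial\Theta_t}(8rD+4rtK)-4rt\int_{\partial\Theta_t}K\\&=8rD\,|\partial\Theta_t|.\end{aligned}$$

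Since $K(\theta,0)=0$, (4.2) shows that the mean of $\tau K(\cdot,\tau)$ over $\Theta_\tau$ is at most $64r^3\tau^2D=4D$.

Finally, take $t=\pm\tau$ in Lemma 4.1 and discard the nonnegative losses. This gives

$$2\tau|\langle F(Y),z_\theta\rangle|\le D+\tau K(\theta,\tau).$$

The required mean is therefore at most $5D/(2\tau)=10r^{3/2}D$. □

We can now prove the estimate on which all the representation results depend.

**Theorem 4.4** Let $g:R^r\to R$ have a 1-Lipschitz gradient. For every mixing map $T$ and every $X$,

$$|\mathbb E\,g(X)-\mathbb E\,g(TX)|\le\kappa_r\big(\mathbb E\,Q(X)-\mathbb E\,Q(TX)\big).$$

Consequently, $\kappa_rQ+g\in\mathcal N$.

*Proof:* By Lemma 3.3, we may assume that $T$ is smooth. Let $\omega$ be the probability density on $\Theta_\tau$ proportional to the distance from the boundary. The mean of that distance is the half-width divided by $r+1$, so $|\partial_i\omega|\le16r^2/|\Theta_\tau|$ almost everywhere. Define the transition matrix

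$$P:=\int\omega(\theta)\,T'(\theta\cdot X)\,d\theta.$$

Lemmas 4.1 and 4.2 at $t=0$ give $\sum_i|J_i(\theta,0)|\le4rD$. Since $\omega$ vanishes on the boundary, integration by parts yields

$$C(P)=\int\omega\,c(\theta,0)\,d\theta\le-\int\nabla\omega\cdot J(\theta,0)\,d\theta\le64r^3D.$$

In the same way,

$$PX_i-Y_i=\int\omega\,\frac{\partial z_\theta}{\partial\theta_i}\,d\theta=-\int(\partial_i\omega)\,z_\theta\,d\theta.$$

Each $\partial_ig$ is 1-Lipschitz, so Lemma 4.3 gives

$$|\langle\partial_ig(Y),PX_i-Y_i\rangle|\le160\,r^{7/2}D.$$

Now apply $\mathbb E_P$ to the Taylor bound $|g(X)-g(Y)-\nabla g(Y)\cdot(X-Y)|\le\frac12|X-Y|^2$. We obtain

$$|\mathbb E\,g(X)-\mathbb E\,g(Y)|\le160\,r^{9/2}D+32r^3D\le192\,r^{9/2}D=\kappa_r\delta.$$

Thus $\kappa_rQ+g$ satisfies (3.3), and Theorem 3.4 applies. □

## 5. Representation Results

We now return from potentials to flows, beginning with functions whose curvature stays close to that of a fixed quadratic.

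**Lemma 5.1** Let all conductances of $G$ be at least $\gamma>0$. Let $g:R^r\to R$ have an $L$-Lipschitz gradient, where $L\le\gamma/(2\kappa_r\|G\|^2)$. Then $\phi(x):=\frac12x^TG^{-1}x+g(x)$ is representable on every box.

*Proof:* The matrix $G$ is positive definite and $\gamma\le\|G\|$. Hence $\phi$ is strongly convex with modulus at least $1/(2\|G\|)$, and $x(v):=\nabla\phi^*(v)$ is $2\|G\|$-Lipschitz.

The equation $\nabla\phi(x(v))=v$ gives $x(v)-Gv=-G\nabla g(x(v))$. Thus $h(v):=\phi^*(v)-\frac12v^TGv$ has a gradient with Lipschitz constant at most $2L\|G\|^2\le\gamma/\kappa_r$. By Theorem 4.4,

$$\phi^*=\tfrac12\sum_{i<j}(w_{ij}-\gamma)(v_i-v_j)^2+(\gamma Q+h)\in\mathcal N.$$

Lemma 3.2 completes the proof. □

A standard cutoff will be used to localize this result.

**Lemma 5.2** Let $h$ be $C^2$ on the ball $|u|\le2\rho$, with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le M$. Then $h$ agrees on $|u|\le\rho$ with a compactly supported function whose gradient is $C_0M$-Lipschitz, where $C_0$ is an absolute constant.

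*Proof:* Multiply $h$ by $\zeta(|u|/\rho)$, where $\zeta$ is a fixed smooth function equal to 1 on $[0,1]$ and to 0 on $[\frac32,\infty)$. Use the product rule with $|\nabla h|\le2M\rho$ and $|h|\le2M\rho^2$. □

The simplest case of Lemma 5.1 shows that a large enough separable term makes any smooth interaction representable.

**Corollary 5.3** Let $g:R^r\to R$, convex or not, have an $L$-Lipschitz gradient with $L>0$. For every scale factor $\sigma\ge864\,r^{9/2}L$, the function $\sigma S+g$ is representable on every box.

*Proof:* The inverse Hessian of $\sigma S$ is $G=\sigma^{-1}(I-\mathbf 1\mathbf 1^T/(r+1))$. Its norm is at most $1/\sigma$, and all its conductances equal $1/(\sigma(r+1))$. Lemma 5.1 therefore applies when $\sigma\ge2(r+1)\kappa_rL$. □

The main theorem follows.

**Theorem 5.4** Let $\phi$ be $C^2$ near $\bar x$, with $\nabla^2\phi(\bar x)$ positive definite. Let $B_\alpha:=\{x\mid\|x-\bar x\|_\infty\le\alpha\}$, and define

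$$\operatorname{err}(\alpha):=\inf_V\ \sup_{x\in B_\alpha}|V(x)-\phi(x)|,$$

where $V$ ranges over all network costs.

(a) If all conductances of $\phi$ at $\bar x$ are positive, then $\operatorname{err}(\alpha)=0$ for all sufficiently small $\alpha>0$.

(b) If one of them is negative, there are constants $c_1,c_2>0$ such that $c_1\alpha^2\le\operatorname{err}(\alpha)\le c_2\alpha^2$ for all sufficiently small $\alpha>0$.

*Proof:* Let $G:=\nabla^2\phi(\bar x)^{-1}$, and let $\phi_2$ be the second-order Taylor polynomial of $\phi$ at $\bar x$.

(a) The Hessian of $\phi-\phi_2$ tends to zero at $\bar x$. By Lemma 5.2, $\phi-\phi_2$ agrees near $\bar x$ with a function on $R^r$ whose gradient has as small a Lipschitz constant as we wish. Apply Lemma 5.1, including the affine part of $\phi_2$ in $g$.

(b) The linearization of $\phi$ is a network cost on $B_\alpha$, which gives the upper bound.

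For the lower bound, suppose $w_{ij}<0$. Put $\bar v:=\nabla\phi(\bar x)$ and $\beta:=\alpha/(2\sqrt r\,\|G\|)$. Let $d_1,\dots,d_r$ be the unit vectors, and let $d_0:=-\mathbf 1$. Since only potential differences matter, raising terminal $i$ by $\beta$ replaces $v$ by $v+\beta d_i$. Every energy $\chi$ satisfies

$$\chi(\bar v+\beta d_i+\beta d_j)+\chi(\bar v)-\chi(\bar v+\beta d_i)-\chi(\bar v+\beta d_j)\le0.\tag{5.1}$$

To see this, take optimal potentials with terminal $i$ raised and with terminal $j$ raised. Replace the pair by their nodewise maximum and minimum, and use (3.2) for Example 2.

Suppose $|V-\phi_2|\le\eta$ on $B_\alpha$. At each of the four points in (5.1), the maximizer defining $\phi_2^*$ lies in $B_\alpha$. The energy $V_{B_\alpha}^*$ is therefore within $\eta$ of $\phi_2^*$ at these points. For $\phi_2^*$, the left side of (5.1) equals $\beta^2d_i^TGd_j=-\beta^2w_{ij}$. Hence $4\eta\ge\beta^2|w_{ij}|$. The result follows because $\sup_{B_\alpha}|\phi-\phi_2|=o(\alpha^2)$. □

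With more derivatives, zero conductances can also be handled, and an equivalence results.

**Theorem 5.5** Let $\phi$ be $C^\infty$ with positive definite Hessian on an open set $U$. Its conductances are nonnegative throughout $U$ if and only if every point in some dense open subset of $U$ has a box neighborhood on which $\phi$ is representable.

*Proof:* If such boxes exist, Theorem 5.4(b) and continuity show that the conductances are nonnegative.

Conversely, suppose that they are nonnegative. Remove from $U$ the boundaries of the finitely many open sets $\{w_{ij}>0\}$. What remains is dense and open. Near any of its points $\bar x$, each conductance is either positive or identically zero. Call a set of terminals a *clique* if all conductances within it are positive there.

Let $\psi$ be the local Legendre transform of $\phi$ near $\bar v=\nabla\phi(\bar x)$, and let $\psi_2$ be its second-order Taylor polynomial at $\bar v$. For $u$ near $0$ in $R^{r+1}$, set

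$$h(u):=(\psi-\psi_2)\Big(\bar v+\sum_{i=0}^ru_id_i\Big),\qquad\partial:=\sum_{i=0}^r\partial_i.$$

Then $h=O(|u|^3)$ and $\partial h=0$. Also, $\partial_i\partial_jh=0$ for every pair whose conductance vanishes.

We split $h$ into terms supported on cliques, as in the Hammersley–Clifford expansion. For a function $f$ and an index set $A$, put

$$f^A(u):=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(u_{A'},0).$$

Then $f=\sum_Af^A$. The term $f^A$ vanishes if $f$ is independent of some variable in $A$, or if $\partial_i\partial_jf=0$ for two distinct indices in $A$. Hence $h=\sum_Ch^C$, where $C$ runs over the nonempty cliques.

These terms must be corrected so that they depend only on differences. For each nonempty $A$, fix $k\in A$ and define

$$I_Af(u):=\int_0^{u_k}f(u-s\mathbf 1)\,ds.$$

Near $0$ we have $\partial I_Af=f$, and $I_A$ preserves the property of depending only on $u_A$. Put

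$$h_C:=h^C-\sum_{\emptyset\ne A\subseteq C}I_A\big((\partial h^C)^A\big).$$

The corrections sum to zero over $C$, because $\sum_C\partial h^C=0$. Thus $\sum_Ch_C=h$. Furthermore, $h_C=O(|u|^3)$ and $\partial h_C=(\partial h^C)(0)=0$. Each $h_C$ is therefore a smooth function of the differences between terminals in $C$, and it is zero if $|C|=1$.

Let $\gamma$ be the least positive conductance at $\bar x$. Give each clique a share $2^{-r-1}\gamma$ of the conductance of each of its pairs. Cut off $h_C$ by Lemma 5.2 on a sufficiently small ball in its difference variables. Apply Theorem 4.4 to the terminals in $C$, with any one of them in the role of terminal $0$. It shows that the cut-off term plus its share of the quadratic lies in $\mathcal N$.

Summing these functions and adding the rest of $\psi_2$ gives some $\tilde\psi\in\mathcal N$. This function equals $\psi$ near $\bar v$ and differs from $\psi_2$ by a bounded function. Its conjugate is thus finite and equals $\phi$ near $\bar x$. Lemma 3.2 completes the proof. □

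The restriction to a trust region cannot be dropped. This follows from the discrete counterexample mentioned in section 2.

**Proposition 5.6** For $r\ge3$, there is a convex $C^\infty$ function on $R^r$ whose conductances lie everywhere between two positive constants, but which is not representable on some box.

*Proof:* [Živný, et al, 09] give a map $F:\{0,1\}^5\to\{0,1\}^5$ that preserves the number of ones and does not increase Hamming distance. They also give a submodular function $f$ on $\{0,1\}^4$ and vectors $Z_0,\dots,Z_3\in\{0,1\}^5$ such that

$$\mathbb E\,f(FZ_0,\dots,FZ_3)>\mathbb E\,f(Z_0,\dots,Z_3)$$

under the uniform measure on five points.

After adding an affine function, we may assume $f(\mathbf 0)=f(\mathbf 1)=0$. Its Lovász extension $\hat f$ is then convex, submodular, Lipschitz, and invariant under common shifts.

The two properties of $F$ imply that it preserves order. Hence

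$$\tilde Ta:=m+\int_m^\infty F(\mathbf 1_{a>t})\,dt\qquad(\text{any }m\le\min a)$$

is a mixing map extending $F$. The function $\hat f(0,v_1,v_2,v_3)$ violates (3.3) for $Ta:=\tilde T(a+Z_0)-FZ_0$, with $X_i:=Z_i-Z_0$ for $i\le3$ and $X_i:=0$ otherwise.

The strict violation survives a slight mollification and the addition of a small positive multiple of $Q$. The resulting function has a bounded Hessian whose conductances are bounded away from zero. By Theorem 3.4 and Lemma 3.2, its conjugate is the required example. □

Our last result concerns size. A resistor network can always be reduced to a complete graph on its terminals. Corollary 5.3 implies that no comparable reduction exists for linear networks, even approximately.

**Theorem 5.7** Let $0<\epsilon\le10^{-6}r^{-7}$. There is a linear network with $r+1$ terminals and $|V|\le1$ on $[-1,1]^r$ that has the following property. If a linear network with $N$ arcs has cost within $\epsilon$ of $V$ on this box, then

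$$N\log(2N/\epsilon)\ge c\,(10^6r^7\epsilon)^{-r/2},$$

where $c>0$ is an absolute constant. In particular, $\epsilon=\frac14\,10^{-6}r^{-7}$ requires $N=\Omega(2^r/r)$.

*Proof:* We use a metric entropy argument in the manner of [Kolmogorov and Tikhomirov 59]. Put $B:=[-\frac12,\frac12]^r$.

First consider a network with at most $N$ arcs and arbitrary real data, whose cost $W$ satisfies $|W|\le2$ on $[-1,1]^r$. Each terminal $i\ge1$ meets an arc, so $r\le2N$. Every subgradient of $W$ at a point of $B$ has $\ell_1$-norm at most 8.

Take an optimal flow and optimal potentials at $x=0$, with terminal potentials $v^0$. The residual network has at most $2N$ arcs, zero lower bounds, and nonnegative reduced costs. Its cost is $W(x)-W(0)-v^0\cdot x$.

For $x\in B$, the residual network has an optimal flow made of paths between terminals, with total amount at most $r$. Its optimal terminal potentials differ by at most 16, so complementary slackness bounds the cost of each such path by 16. The following changes therefore leave its cost on $B$ unaltered:

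- delete all arcs of cost greater than 16;
- reduce all capacities to at most $r$;
- join each terminal to terminal $0$ in both directions by arcs of cost 16 and capacity $r$.

On the old arcs, round costs up and capacities down to multiples of $\eta:=\epsilon/(66rN)$. At most $2N\eta$ units of path flow must be moved to the new arcs, at cost at most 32 per unit. The optimal cost thus rises by at most $64N\eta+2Nr\eta\le\epsilon$. Round $W(0)$ and $v^0$ to multiples of $\epsilon/(2r)$ as well. It follows that every such $W$ is within $2\epsilon$ on $B$ of a member of a fixed list of $(2N/\epsilon)^{O(N)}$ functions.

Next we exhibit many representable functions. Let $\sigma:=6912\,r^{9/2}$ and $\rho:=(20\sigma r^2\epsilon)^{1/2}\le1$. Choose a grid of spacing $2\rho$ in $B$ with

$$M\ge(2\rho)^{-r}\ge(10^6r^7\epsilon)^{-r/2}$$

points. For each subset $A$ of the grid, put

$$g_A(x):=\sum_{z\in A}\rho^2\max\{0,\,1-|x-z|^2/\rho^2\}^2,\qquad\phi_A:=\frac{\sigma S+g_A}{2\sigma r^2}.$$

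The gradient of $g_A$ is 8-Lipschitz. By Corollary 5.3, there is a network cost $V_A$ within $\epsilon$ of $\phi_A$ on $[-1,1]^r$. Since $S\le r^2$ on this box, $|V_A|\le1$ there. Any two distinct functions $\phi_A$ differ by $10\epsilon$ at some grid point.

Suppose every $V_A$ can be approximated within $\epsilon$ using at most $N$ arcs. Then every $\phi_A$ is within $4\epsilon$ on $B$ of a member of the list, and these members are distinct. Hence $2^M\le(2N/\epsilon)^{O(N)}$. Take for $V$ the cost $V_A$ that requires the most arcs. □

**Remarks:**

1) The trust region in Theorem 5.4(a)can be made explicit. Let $\gamma$ be the least conductance at $\bar x$. It suffices that
$$\|\nabla^2\phi(x)-\nabla^2\phi(\bar x)\|\le\frac{\gamma}{2C_0\kappa_r\|G\|^2}\qquad\text{for }|x-\bar x|\le2\sqrt r\,\alpha.$$

2) Our models let their flows merge, so they do not remove the coupling between commodities in the traffic problem of [Chen and Meyer 86]. Indeed, suppose that each commodity has its own entry and exit terminals, and that every feasible flow in the model balances each such pair. Decompose the difference of two optimal flows conformally into paths and cycles. Each path must join the two terminals of one pair, since adding it to the first flow preserves feasibility. Exchanging the paths of one pair shows that swapping the corresponding coordinates of $x$ and $x'$ cannot increase $V(x)+V(x')$. Swapping back gives equality, so $V$ is separable. Thus separable models are the only single-commodity models that keep the commodities apart.

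3) The possibility of a polynomial constant in Theorem 4.4 was suggested by [Potechin 17], where arbitrary Boolean functions are computed at linear cost per copy when very many copies are made. That result is not used in the proofs.

## 6. Conclusions

For $C^2$ functions with positive definite Hessian, positive conductances at one point guarantee linear network models of arbitrary accuracy on a fixed trust region. A negative conductance confines every network model to the order of accuracy of linearization. For $C^\infty$ functions with positive definite Hessian, the classical necessary condition is equivalent to local representability on a dense open set, although it does not imply global representability when $r\ge3$.

The stability estimate behind these facts has a constant polynomial in the number of terminals. It follows that linear network costs are too varied to be compressed to a size polynomial in $r$ and $1/\epsilon$.

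Two questions remain open. Our argument does not construct the networks, and we do not know whether the lower bound of Theorem 5.7 is close to the size actually needed. We also do not know the least constant that can replace $\kappa_r$.
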